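# A randomized algorithm for shared linear representations under two input covariances, and hardness under three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization for linear regression tasks that share a $k$-dimensional representation, as a function of the number of distinct input covariances. With one covariance this is reduced rank regression, which one SVD solves. With two, we give a randomized polynomial-time algorithm whose output has dimension $k$ and excess risk within a factor $O(\log^7 2k)$ of the optimum. The factor does not depend on the ambient dimension, the number of tasks or the conditioning. The algorithm combines an exact description of the achievable residuals, a semidefinite relaxation, and a family of correlated anisotropic Gaussian sketches. We also prove that, unless P = NP, two covariances admit no approximation scheme, and three admit no approximation within $2^{N^{1-\epsilon}}$, where $N$ is the input length.

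## 1. Introduction

This paper concerns the fitting of one linear representation to several regression tasks. The tasks come in $T$ groups, and group $g$ has inputs $X_g\in\mathbb R^{n_g\times d}$ and responses $Y_g\in\mathbb R^{n_g\times m_g}$. For $1\le k<d$ and $\gamma\ge0$, the training problem is
$$
\min_{U\in\mathbb R^{d\times k},\,V_1,\dots,V_T}\ \sum_{g=1}^T\|Y_g-X_gUV_g\|_F^2+\gamma\|UV_g\|_F^2. \tag{1.1}
$$
We assume only that the covariances $C_g=X_g^\top X_g+\gamma I$ are positive definite. Let $\Theta_g=C_g^{-1}X_g^\top Y_g$ collect the unconstrained predictors. After completing the square and minimizing over the $V_g$, the objective is a nonnegative constant plus the *excess risk* of the subspace $S=\operatorname{Im}(U)$:
$$
\mathcal E(S)=\sum_{g=1}^T\ \min_{\operatorname{Im}(W)\subseteq S}\|C_g^{1/2}(\Theta_g-W)\|_F^2,\qquad \mathrm{OPT}=\min_{\dim S=k}\mathcal E(S). \tag{1.2}
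$$
An approximation ratio for (1.2) therefore also holds for (1.1).

For $T=1$ there is a closed-form solution. For $T\ge2$ the groups measure distance in different metrics, and there are two obvious remedies. Fitting the groups separately raises the dimension to $Tk$. Using one metric for all groups loses a factor as large as the relative condition number of the covariances. We ask whether a polynomial-time algorithm can keep dimension $k$ and achieve a ratio independent of conditioning. Unless P = NP, the answer changes between two and three covariances.

| Covariances | Algorithm | NP-hard ratio |
|---|---|---|
| $T=1$ | exact [12] | none |
| $T=2$ | $O(\log^7 2k)$ (Theorem 4.4) | $1+\epsilon_0$ (Theorem 5.1) |
| $T\ge3$ | | $2^{N^{1-\epsilon}}$ (Theorem 5.2) |

For the operator-norm version of the problem with $T=2$, we obtain an exact formula of Eckart–Young type (Corollary 3.2).

### Related work

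Statistical analyses of multi-task representation learning often take a global empirical risk minimizer as given [8, 18]. Reduced rank regression is due to Izenman [12]. Turri, Kostic, Novelli and Pontil [24] solve its ridge version with Gaussian sketches of data-dependent covariance, using the analysis of [7]. Sou and Rantzer [22] and Kacham and Woodruff [13] treat one covariance in the operator norm through inertia arguments. Fair PCA for two groups is tractable [23], but there both groups use the same metric.

For diagonal $C_g$, problem (1.2) is weighted low-rank approximation with $T$ distinct columns of weights. It is NP-hard when $T$ is unbounded [10]. The closest algorithm is that of Razenshteyn, Song and Woodruff [20], which achieves ratio $1+\epsilon$ in time exponential in a polynomial of $k$, $T$ and $1/\epsilon$. Other algorithms allow additive error or larger rank [4, 19, 25]. To our knowledge, even for $T=2$ no conditioning-free ratio was known at rank $k$ in time polynomial in $k$. Theorem 5.1 shows that the running time of [20] cannot be made polynomial in $k$, even for $T=2$, unless P = NP. General quadratic optimization over Grassmannians is NP-hard [15], but the objectives (1.2) are much more restricted.

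### Structure of the paper

Section 2 collects the linear algebra that we need. Section 3 describes the algorithm for two covariances, and Section 4 bounds its error. Section 5 contains the two hardness results.

### Notation

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For symmetric $Q$, $\nu(Q)$ is the number of nonnegative eigenvalues and $\lambda_i(Q)$ is the $i$-th largest eigenvalue. For positive semidefinite matrices we pad the spectrum with zeros. We write $x_+=\max\{x,0\}$, $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$. Constants hidden in $O(\cdot)$ are absolute.

## 2. Background and preliminaries

Put $B_g=C_g^{-1}$, and let the columns of $K$ be a basis of $S^\perp$. The orthogonal complement of $C_g^{1/2}S$ is $C_g^{-1/2}S^\perp$. Hence the Gram matrix of the residuals of group $g$ is
$$
R_g(S)=\Theta_g^\top K(K^\top B_gK)^{-1}K^\top\Theta_g,\qquad\text{and}\qquad \mathcal E(S)=\sum_g\operatorname{tr}R_g(S). \tag{2.1}
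$$

**Proposition 2.1** ([12]; for the ridge form see [24, Proposition 2.1]). *For each $g$,*
$$\min_{\dim S=k}\operatorname{tr}R_g(S)=\sum_{i>k}\lambda_i(\Theta_g^\top C_g\Theta_g).$$

We use four standard facts.

**Fact 1.** If $\Omega,B\succ0$, then $\nu(\Theta\Omega^{-1}\Theta^\top-B)=\nu(\Theta^\top B^{-1}\Theta-\Omega)$. Both sides count the singular values of $B^{-1/2}\Theta\Omega^{-1/2}$ that are at least one.

**Fact 2** (pinching). Let $\mathcal P$ keep the diagonal blocks of a matrix with respect to an orthogonal decomposition into at most $\ell$ subspaces. For $D\succeq0$ and convex $\varphi$, we have $D\preceq\ell\,\mathcal P(D)$ and $\operatorname{tr}\varphi(\mathcal P(D))\le\operatorname{tr}\varphi(D)$.

**Fact 3.** If $f:\mathbb R\to[0,1]$ is nondecreasing and $c$-Lipschitz, then $\|f(A)-f(B)\|_F^2\le c\|A-B\|_1$ for symmetric $A,B$. Indeed, expanding in the two eigenbases bounds the left side by $c\operatorname{tr}[(f(A)-f(B))(A-B)]$, and $\|f(A)-f(B)\|\le1$.

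For a sequence $X=(X_0,\dots,X_{n-1})$ of matrices with $n=2^h$, define
$$
\operatorname{var}(X)=\|X_0\|_F^2+\max_{j_0<j_1<\cdots}\sum_i\|X_{j_{i+1}}-X_{j_i}\|_F^2,
$$
$$
\operatorname{env}(X)=(h+1)\Big(X_0X_0^\top+\sum_{(u,v)}(X_v-X_u)(X_v-X_u)^\top\Big).
$$
The last sum runs over the dyadic pairs $(u,v)=(j2^i,(j+1)2^i)$ with $v<n$.

**Fact 4** (the Rademacher–Menshov argument). We have $X_jX_j^\top\preceq\operatorname{env}(X)$ for all $j$, and $\operatorname{tr}\operatorname{env}(X)\le(h+1)^2\operatorname{var}(X)$. For the first claim, write $X_j$ as $X_0$ plus at most $h$ dyadic increments and apply Cauchy–Schwarz. For the second, sum each dyadic level separately.

The next proposition is specific to two quadratic forms. For one-dimensional subspaces it is Yuan's lemma [26], and a complex relative is the Li–Sze theorem on higher-rank numerical ranges [17]. We give a constructive proof over the reals, based on the classical canonical form of a symmetric pencil [16].

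**Proposition 2.2.** *Let $Q_1,Q_2$ be real symmetric $d\times d$ matrices, and put $Q(t)=(1-t)Q_1+tQ_2$. Both are negative definite on a common subspace of dimension $d-k$ if and only if $\nu(Q(t))\le k$ for all $t\in[0,1]$.*

*Proof.* Necessity is immediate. For sufficiency, add $\epsilon I$ to $Q_1$ and $\epsilon\operatorname{diag}(1,\dots,d)$ to $Q_2$, where $0<\epsilon d<-\max_t\lambda_{k+1}(Q(t))$. This preserves the hypothesis and only increases the forms. For all but finitely many $\epsilon$, both matrices are now invertible and $Q_1^{-1}Q_2$ has distinct eigenvalues. Indeed, these conditions say that certain polynomials in $\epsilon$ do not vanish, and they hold for large $\epsilon$.

Eigenvectors $v,v'$ with different eigenvalues satisfy $v^\top Q_gv'=0$. Thus $\mathbb R^d$ splits into lines (real eigenvalues) and planes (conjugate pairs) that are mutually orthogonal for both forms. We select vectors on which both forms are negative.

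Consider a plane with eigenpair $(\mu,v)$. Then $c=v^\top Q_1v\ne0$, since $Q_1$ is invertible. At $\operatorname{Re}(zv)$ the two forms equal $\frac12\operatorname{Re}(z^2c)$ and $\frac12\operatorname{Re}(z^2c\mu)$. As $\mu\notin\mathbb R$, some $z\in\mathbb C$ makes both negative, and we select this vector. Replacing $z$ by $iz$ makes both positive, so the plane contributes exactly one negative eigenvalue to each $Q(t)$.

For a line spanned by $v_i$, put $a_i=v_i^\top Q_1v_i$ and $b_i=v_i^\top Q_2v_i$. If both are negative, select $v_i$. If their signs differ, put $\tau_i=|a_i|/(|a_i|+|b_i|)$; these numbers are distinct. Call the line *early* if $a_i<0$, so that $Q(t)$ is negative on it exactly for $t<\tau_i$. Otherwise call it *late*. If $i$ is early, $j$ is late and $\tau_j<\tau_i$, there is $z$ with $b_i/|b_j|<z^2<|a_i|/a_j$. Both forms are then negative at $v_i+zv_j$.

Sweep $t$ from 0 to 1. At time $\tau_j$, put the late line $j$ in a pool. At time $\tau_i$, pair the early line $i$ with a line removed from the pool, if there is one, and select the vector of this pair. Let $t^*$ be the last time an early line finds the pool empty, or $0$ if this never happens.

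All late lines with $\tau_j<t^*$ are paired before $t^*$, and all early lines with $\tau_i>t^*$ are paired after $t^*$. So the number of selected vectors is at least the number of negative eigenvalues of $Q(t^*)$, which is at least $d-k$. The selected vectors are mutually orthogonal for both forms, so both forms are negative definite on their span. ∎

## 3. Randomized rounding of error budgets

In this section and the next, $T=2$ and $m=m_1+m_2$. A *budget* is a block diagonal matrix $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)\succ0$ with blocks of sizes $m_1,m_2$. It is *achievable* if some $k$-dimensional $S$ has $R_g(S)\prec\Omega_g$ for both groups, in which case $\mathcal E(S)\le\operatorname{tr}\Omega$. The method has four steps:

1. Compress each group to at most $k$ tasks.
2. Minimize $\operatorname{tr}\Omega$ over a convex relaxation of the achievable budgets.
3. Add a random matrix of small trace that makes the budget achievable.
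4. Recover $S$ by Proposition 2.2.

### 3.1. Achievable budgets and their relaxation

For $t\in[0,1]$, define
$$
B(t)=(1-t)B_1+tB_2,\quad \Theta(t)=[\sqrt{1-t}\,\Theta_1,\ \sqrt t\,\Theta_2],\quad M(t)=\Theta(t)^\top B(t)^{-1}\Theta(t).
$$

**Proposition 3.1.** *A budget $\Omega$ is achievable if and only if $\nu(M(t)-\Omega)\le k$ for all $t\in[0,1]$.*

*Proof.* Put $Q_g=\Theta_g\Omega_g^{-1}\Theta_g^\top-B_g$. By (2.1) and Fact 1, $R_g(S)\prec\Omega_g$ holds exactly when $Q_g$ is negative definite on $S^\perp$. Moreover $Q(t)=\Theta(t)\Omega^{-1}\Theta(t)^\top-B(t)$, so Fact 1 gives $\nu(Q(t))=\nu(M(t)-\Omega)$. Apply Proposition 2.2. ∎

Taking $\Omega$ to be a multiple of the identity gives an exact formula.

**Corollary 3.2.** $\displaystyle\min_{\dim S=k}\ \max_{g=1,2}\|R_g(S)\|=\max_{t\in[0,1]}\lambda_{k+1}(M(t)).$

Let $\mu_1(t)\ge\mu_2(t)\ge\cdots$ be the eigenvalues of $H(t)=\Omega^{-1/2}M(t)\Omega^{-1/2}$. Achievability says that at most $k$ of them reach 1. We relax this to
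$$
\sum_i\big(1-1/\mu_i(t)\big)_+\le k, \tag{3.1}
$$
where zero eigenvalues contribute nothing.

**Lemma 3.3.** *Suppose that $[\Theta_1,\Theta_2]$ has rank greater than $k$. Solving one semidefinite program of polynomial size to within a factor two yields a budget that satisfies (3.1) for all $t\in[0,1]$ and has trace at most $8\,\mathrm{OPT}$.*

*Proof.* For fixed $t$, condition (3.1) is equivalent to the existence of $Z$ with
$$
Z\succeq0,\qquad \operatorname{tr}Z\le k,\qquad M(t)^{1/2}(I-Z)M(t)^{1/2}\preceq\Omega. \tag{3.2}
$$
To see this, let $u_i$ be the left singular vectors of $M(t)^{1/2}\Omega^{-1/2}$. The last constraint forces $\mu_i(1-u_i^\top Zu_i)\le1$, and it is met by $Z=\sum_i(1-1/\mu_i)_+u_iu_i^\top$.

Put $\delta=m^{-1}\sigma_{k+1}([\Theta_1,\Theta_2])^2\min_g\lambda_d(C_g)$, so that $0<m\delta\le\mathrm{OPT}$. Let $J\ge0$ be the least integer with $2^J\delta\ge\max_g\|C_g\|\cdot\max_g\|\Theta_g\|^2$. It is polynomially bounded in the input length. Consider the grid consisting of $0$, $1$ and the points with $t/(1-t)=2^j$ for integers $|j|\le J$. Minimize $\operatorname{tr}\Omega$ over budgets $\Omega\succeq\delta I$ that satisfy (3.2) on the grid.

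For an optimal $S^*$, the budget with blocks $R_g(S^*)+\delta I$ is feasible by Proposition 3.1. So the value of the program is at most $2\,\mathrm{OPT}$. It remains to show that if $\Omega$ is feasible, then $2\Omega$ satisfies (3.1) everywhere.

Put $A_g=\Theta_g\Omega_g^{-1}\Theta_g^\top$. The nonzero $\mu_i(t)$ are the nonzero generalized eigenvalues of $((1-t)A_1+tA_2,\,B(t))$. Changing $t/(1-t)$ by a factor at most two increases each of them by a factor at most two. If $t\le2^{-J}$, then $tA_2\preceq B(t)$, so $\mu_i(t)\le\mu_i(0)+1$. The other endpoint is symmetric. Hence every $t$ has a grid point $t'$ with $\mu_i(t)\le2\max\{\mu_i(t'),1\}$ for all $i$, which suffices. ∎

### 3.2. The rounding algorithm

Fix the budget $\Omega$ from Lemma 3.3. For $\lambda>0$, put
$$L_\lambda(t)=H(t)(H(t)+\lambda I)^{-1}.$$
The rounding must work for all $t$ at once. This is possible because the variation of $L_\lambda$ is bounded independently of $d$ and of the covariances.

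**Lemma 3.4.** *Let $\Delta_j$ be the increments of $L_\lambda$ along a nondecreasing sequence in $[0,1]$. For every orthogonal projector $\Pi$,*
$$
\sum_j\Delta_j^2\preceq2I,\qquad \sum_j\|\Pi\Delta_j\Pi\|_1\le2\operatorname{rank}\Pi.
$$
*Moreover, $\|L_\lambda(t)-L_\lambda(t')\|\le|\phi(t)-\phi(t')|$ for an explicit continuous nondecreasing function $\phi:[0,1]\to[0,2m]$.*

*Proof.* Put $P_g=\Theta_g\Omega_g^{-1}\Theta_g^\top+\lambda B_g$. The Woodbury identity gives
$$L_\lambda(t)=\Omega^{-1/2}\Theta(t)^\top\big((1-t)P_1+tP_2\big)^{-1}\Theta(t)\Omega^{-1/2}.$$
Choose $V$ with $V^\top P_1V=I$ and $V^\top P_2V=\operatorname{diag}(p)$. The block diagonal matrix
$$E=\operatorname{diag}\big(V^\top\Theta_1\Omega_1^{-1/2},\ \operatorname{diag}(p)^{-1/2}V^\top\Theta_2\Omega_2^{-1/2}\big)$$
is a contraction. Let $E_i$ consist of its rows $i$ and $d+i$. Then
$$
L_\lambda(t)=\sum_{i=1}^dE_i^\top\rho(\theta_i(t))E_i,\qquad \cos^2\theta_i(t)=\frac{1-t}{1-t+tp_i},
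$$
where $\rho(\theta)$ is the projector onto $(\cos\theta,\sin\theta)$. Each $\theta_i$ increases from $0$ to $\pi/2$, and $(\rho(\theta)-\rho(\theta'))^2=\sin^2(\theta-\theta')I$.

Write $\delta_{ij}$ for the increments of $\theta_i$. Since $EE^\top\preceq I$, we have $\Delta_j^2\preceq\sum_i\sin^2(\delta_{ij})E_i^\top E_i$. Also $\|\Pi\Delta_j\Pi\|_1\le\sum_i\delta_{ij}\|E_i\Pi\|_F^2$. Both bounds follow from $\sum_j\delta_{ij}\le\pi/2$. Finally, take $\phi(t)=\sum_i\theta_i(t)\|E_i\|_F^2$. ∎

Let $c_0$ be a sufficiently large absolute constant. With $m$ denoting the number of tasks after compression, set
$$
\ell=\lceil\log_2m\rceil+1,\quad a=c_0\ell^2,\quad b=2a+1280m\ell^3,\quad \eta=\frac1{24\ell},\quad f(x)=\min\{1,(x/\eta-1)_+\}.
$$
The *scales* are the $\ell$ numbers $\lambda=a,2a,\dots,2^{\ell-1}a$.

**Algorithm 1.**

1. If $m_g>k$, replace $\Theta_g$ by $\Theta_gV_g$, where $V_g$ holds $k$ leading orthonormal eigenvectors of $\Theta_g^\top C_g\Theta_g$. If $[\Theta_1,\Theta_2]$ now has rank at most $k$, return a $k$-dimensional space containing its range.
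2. Compute $\Omega$ by Lemma 3.3.
3. Using $\phi$, choose $t_0\le\dots\le t_{n-1}$, with $n=O(mb)$ a power of two, such that every $t$ has a $j$ with $\|L_1(t)-L_1(t_j)\|\le1/(4b)$.
4. For each scale $\lambda$:
   - Form $\operatorname{env}\big((L_\lambda(t_j)\Omega^{1/2})_j\big)$, and let $\omega$ be its mean eigenvalue. Round its eigenvalues up to $\{\omega,2\omega,\dots,2^{\ell-1}\omega\}$, and call the result $W_\lambda$.
   - Let $\mathcal P_\lambda$ be the pinching to the eigenspaces of $W_\lambda$. Put $D_\lambda=L_\lambda-L_{2\lambda}$ and $U_\lambda(t)=f(\mathcal P_\lambda(D_\lambda(t)))$.
5. Let $F_j\in\mathbb R^{m\times m\ell}$ be the concatenation of the matrices $L_\lambda(t_j)U_\lambda(t_j)$ over all scales.
6. Draw $G\in\mathbb R^{m\ell\times m}$ with independent columns, the $i$-th from $\mathcal N(0,I/i)$. Set
$$\Xi=2a\Omega+128\operatorname{env}\big((\Omega^{1/2}F_jG)_j\big).$$
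7. Let $\widehat\Omega$ be 16 times the block diagonal part of $\Xi$. Return the subspace constructed for $\widehat\Omega$ in Propositions 3.1 and 2.2.

The sketch $F_jG$ is meant to concentrate on the eigenvectors of $H(t_j)$ that (3.1) counts only fractionally. The filter $U_\lambda$ locates those with eigenvalue near $\lambda$, and $L_\lambda$ damps what leaks into the bottom of the spectrum. Using the same $G$ for every $j$ lets the sketches share their cost.

As usual for spectral methods, we count arithmetic operations and treat eigendecompositions and Gaussian samples as exact. In this model the algorithm runs in polynomial time.

## 4. Error bounds

We first bound the cost of the rounded budget, and then show that it is achievable.

**Proposition 4.1.** $\mathbb E\operatorname{tr}\Xi=O(\ell^7)\operatorname{tr}\Omega$.

*Proof.* Fix a scale and drop its index. Since $\log n=O(\ell)$, Lemma 3.4 and Fact 4 give
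$$
L(t_j)\Omega L(t_j)\preceq W\ \text{ for all }j,\qquad \operatorname{tr}W=O(\ell^2)\operatorname{tr}\Omega.
$$
Here we used that rounding the eigenvalues at most triples the trace.

Write $W=\sum_r\omega_r\Pi_r$ for the spectral decomposition. Between two net points $t\le t'$, the increment of $LU$ is $(\Delta L)U(t)+L(t')\Delta U$. We have $\|U\|\le1$, and $U$ commutes with each $\Pi_r$. Applying Fact 3 on each block gives
$$
\begin{aligned}
\|\Omega^{1/2}\Delta(LU)\|_F^2
&\le2\operatorname{tr}(\Omega(\Delta L)^2)+2\operatorname{tr}(W(\Delta U)^2)\\
&\le2\operatorname{tr}(\Omega(\Delta L)^2)+\frac2\eta\sum_r\omega_r\|\Pi_r(\Delta D)\Pi_r\|_1.
\end{aligned}
$$
By Lemma 3.4, the sum along any increasing sequence of net indices is at most
$$4\operatorname{tr}\Omega+8\eta^{-1}\operatorname{tr}W=O(\ell^3)\operatorname{tr}\Omega.$$
Summing over the scales gives $\operatorname{var}((\Omega^{1/2}F_j)_j)=O(\ell^4)\operatorname{tr}\Omega$. Fact 4 contributes a further factor $O(\ell^2)$. The last factor $\ell$ comes from $\mathbb EGG^\top=(\sum_{i\le m}1/i)I\preceq\ell I$. ∎

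We need the Gaussian case of the Hanson–Wright inequality.

**Theorem 4.2** ([21, Theorem 1.1]). *There is an absolute $c>0$ such that, for a standard Gaussian vector $z$, a symmetric matrix $P$ and $u>0$,*
$$
\Pr\big(|z^\top Pz-\operatorname{tr}P|>u\big)\le2\exp\big(-c\min\{u^2/\|P\|_F^2,\ u/\|P\|\}\big).
$$

**Proposition 4.3.** *Put $\Gamma_j=2aI+128F_jGG^\top F_j^\top$. With probability at least $0.9$, $\nu(H(t_j)-\Gamma_j)\le k$ for every $j$.*

*Proof.* Fix $j$ and omit it from the notation. Let $(\mu_i,v_i)$ be orthonormal eigenpairs of $H$, and put
$$
s=\#\{i:\mu_i>a\}-k,\qquad q=\#\{i:2<\mu_i\le a\},\qquad \tau=\sum_{\mu_i>a}1/\mu_i.
$$
If $s\le0$, the claim holds deterministically. Assume $s\ge1$. Then (3.1) gives
$$\tau\ge s+q/2. \tag{4.1}$$

Let $J$ have the same eigenvectors as $H$, with eigenvalue $\mu_i$ if $\mu_i>a$ and $-a$ otherwise. Then $H-2aI\preceq J$. Put $P=F^\top J^{-1}F$, so that $\operatorname{tr}P=\tau_+-\tau_-$ with
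$$
\tau_+=\sum_{\mu_i>a}\frac{\|F^\top v_i\|^2}{\mu_i},\qquad \tau_-=\sum_{\mu_i\le a}\frac{\|F^\top v_i\|^2}{a},\qquad \|F^\top v_i\|^2=\sum_\lambda\Big(\frac{\mu_i}{\mu_i+\lambda}\Big)^2\|U_\lambda v_i\|^2.
$$

*Lower bound on $\tau_+$.* The eigenvalue of $D_\lambda$ at $v_i$ is $\lambda\mu_i/((\mu_i+\lambda)(\mu_i+2\lambda))$. If $\lambda<\mu_i\le2\lambda$, it is at least $1/6$, so Fact 2 gives $v_iv_i^\top\preceq6\ell\,\mathcal P_\lambda(D_\lambda)$.

Let $\Pi$ project onto the eigenvectors of $\mathcal P_\lambda(D_\lambda)$ with eigenvalue below $2\eta$. Then $\|\Pi v_i\|^2\le12\ell\eta=1/2$. The matrix $U_\lambda$ commutes with $\Pi$ and is the identity on its kernel. Thus $\|U_\lambda v_i\|^2\ge1/2$ and $\|F^\top v_i\|^2\ge1/8$.

The scales cover all eigenvalues in $(a,2^\ell a]$, and larger eigenvalues contribute at most $1/2\le\tau/2$ to $\tau$. Therefore $\tau_+\ge\tau/16$.

*Upper bound on $\tau_-$.* The eigenvalue of $D_\lambda$ at $v_i$ is at most $\min\{1,\lambda/\mu_i\}$. If $\mu_i\le2$, it is at most $1/a\le\eta$. By Fact 2 and (4.1),
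$$
\|U_\lambda\|_F^2\le\eta^{-1}\operatorname{tr}(D_\lambda-\eta I)_+\le\eta^{-1}(q+\lambda\tau)\le2\lambda\tau/\eta.
$$
Treating the eigenvalues in $(2,a]$ and in $[0,2]$ separately, we obtain
$$
\tau_-\le\frac1a\sum_\lambda\Big(\frac{qa^2}{\lambda^2}+\frac4{\lambda^2}\cdot\frac{2\lambda\tau}\eta\Big)\le\frac{19\tau}a\le\frac{\tau_+}2.
$$

*Concentration.* We now have $\operatorname{tr}P\ge\tau_+/2$, $\|P\|\le\ell/a$ and $\|P\|_F^2\le\|P\|\,\|P\|_1\le2\tau_+\|P\|$. Let $G_0$ consist of the first $s$ columns of $G$, rescaled to be standard Gaussian.

Apply Theorem 4.2 with $u=\tau_+/8$ to $G_0y$, for $y$ in a $1/4$-net of the unit sphere of $\mathbb R^s$ with at most $9^s$ points. Since $\tau_+\ge s/16$, outside an event of probability $2\cdot9^s\exp(-c'c_0s\ell)$, with $c'>0$ absolute, we get
$$
G_0^\top PG_0\succeq(\operatorname{tr}P-\tau_+/4)I\succeq(s/64)I.
$$
As $n\le c_02^{O(\ell)}$, this probability is at most $1/(10n)$ when $c_0$ is large.

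Put $X=\sqrt{128/s}\,FG_0$. Then $X^\top J^{-1}X\succeq2I$. Also $H-\Gamma\preceq J-XX^\top$, because $GG^\top\succeq G_0G_0^\top/s$. Comparing the two Schur complements of
$$\begin{pmatrix}J&X\\X^\top&I\end{pmatrix}$$
shows that $J-XX^\top$ has $s$ more negative eigenvalues than $J$. Since $\nu(J)=k+s$, we conclude that $\nu(H-\Gamma)\le k$. A union bound over $j$ finishes the proof. ∎

**Theorem 4.4.** *Let $T=2$. With probability at least $2/3$, Algorithm 1 returns a $k$-dimensional subspace $S$ with*
$$\mathcal E(S)\le O(\log^7 2k)\cdot\mathrm{OPT}.$$

*Proof.* Let $\mathcal E'$ be the excess risk after step 1. The discarded tasks have total squared norm $\sum_g\sum_{i>k}\lambda_i(\Theta_g^\top C_g\Theta_g)$, which is at most $\mathrm{OPT}$ by Proposition 2.1. Hence $\mathcal E'\le\mathcal E\le\mathcal E'+\mathrm{OPT}$. It therefore suffices to treat the compressed instance, for which $m\le2k$.

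By Markov's inequality and Propositions 4.1 and 4.3, the following hold together with probability at least $0.7$:
$$
\operatorname{tr}\Xi=O(\ell^7)\operatorname{tr}\Omega,\qquad \|G\|_F^2\le10m\ell^2,\qquad \nu(H(t_j)-\Gamma_j)\le k\ \text{ for all }j.
$$
The second bound and $\|F_j\|^2\le\ell$ give $\|\Gamma_j\|\le b$.

Fix $t$ and take $t_j$ as in step 3. Since $\Gamma_j\succeq I$, we have $\nu(H(t_j)+I-2\Gamma_j)\le k$. Equivalently, $2\Gamma_j^{1/2}(I+H(t_j))^{-1}\Gamma_j^{1/2}$ has at least $m-k$ eigenvalues above 1.

Now $(I+H)^{-1}=I-L_1$, so replacing $t_j$ by $t$ changes this matrix by at most $1/2$ in norm. It follows that $\nu(H(t)+I-4\Gamma_j)\le k$, and hence $\nu(H(t)-4\Gamma_j)\le k$.

Facts 4 and 2 give $4\Omega^{1/2}\Gamma_j\Omega^{1/2}\preceq4\Xi\preceq\widehat\Omega/2$. Thus $\nu(M(t)-\widehat\Omega/2)\le k$ for every $t$, and $\widehat\Omega$ is achievable. The spare factor two gives $\lambda_{k+1}(Q(t))\le-1/(2\max_g\|C_g\|)$, so an admissible range for $\epsilon$ in Proposition 2.2 is known in advance. Finally, Lemma 3.3 gives
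$$\mathcal E'(S)\le\operatorname{tr}\widehat\Omega=O(\ell^7)\,\mathrm{OPT}.\qquad∎$$

## 5. Hardness of approximation

Both reductions below are deterministic and produce rational data. They also apply to (1.1), with $\gamma=0$ and noiseless responses $Y_g=X_g\Theta_g$. Auxiliary symbols are local to each proof.

### Two covariances

**Theorem 5.1.** *There is $\epsilon_0>0$ such that approximating $\mathrm{OPT}$ within $1+\epsilon_0$ is NP-hard for $T=2$. This holds even if $C_2=I$ and $C_1$ is diagonal with entries in $[1/2,1]$.*

The proof uses a second-order perturbation gadget, in the spirit of [14], and expanders acting by conjugation, as in [11].

*Proof.* Take a cubic graph on $v$ vertices with adjacency matrix $\mathsf A$. For $x\in\{\pm1\}^v$, let $u(x)$ be the number of uncut edges divided by $v$, and put $u^*=\min_xu(x)$. Max-Cut is APX-hard on cubic graphs [1], so estimating $u^*$ to within some absolute additive constant is NP-hard.

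*Step 1: seven matrices that enforce diagonality.* Choose a prime $q\in[v,2v]$ and put $p=q^2+q+1$. The six elementary generators of $\mathrm{SL}_3(\mathbb Z)$ act on the projective plane over $\mathbb F_q$ by $p\times p$ permutation matrices $\Gamma_1,\dots,\Gamma_6$. The action is 2-transitive, so their commutant is $\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}$.

This group has Kazhdan's property (T) [3]. Thus, in every unitary representation, the distance of a vector from the invariant subspace is at most an absolute constant times its largest displacement by a generator. In particular,
$$
\operatorname{dist}_F\big(M,\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}\big)^2=O\Big(\sum_{j\le6}\|[\Gamma_j,M]\|_F^2\Big).
$$

Take $v$ distinct nonconstant rows of a Sylvester–Hadamard matrix of order in $(p/2,p]$. Pad them with zeros and use them as the diagonals of $Z_1,\dots,Z_v$. If $M$ has all diagonal entries equal to $\alpha$ and all other entries equal to $\beta$, orthogonality and the zero sums of these rows give
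$$
\|Z_iM-MZ_{i'}\|_F^2\ge p\alpha^2\mathbf 1_{i\ne i'}+p(p-1)\beta^2.
$$
Put $G_j=I_v\otimes\Gamma_j$ for $j\le6$, and $G_7=\operatorname{diag}(Z_1,\dots,Z_v)$. Applying the two inequalities block by block shows that every $vp\times vp$ matrix $M$ satisfies
$$
\min_{x\in\mathbb R^v}\|M-\operatorname{diag}(x)\otimes I_p\|_F=O\Big(\sum_{j\le7}\|[G_j,M]\|_F\Big). \tag{5.1}
$$

*Step 2: a problem over reflections.* Let $d=16vp$, with sixteen blocks labelled $0,\dots,7,0',\dots,7'$. Let $\Lambda$ act on them as the scalars $1,\dots,16$. Define antisymmetric matrices $A_0,A_1$ by the following blocks and their negative transposes, all other blocks being zero:

- $A_0$ has $I$ in positions $(0,j')$ and $(j,0')$ for $0\le j\le7$, and $G_j$ in position $(j,j')$ for $1\le j\le7$.
- $A_1$ has $\mathsf A\otimes I_p$ in position $(0,1)$.

Let $Q(x)$ be block diagonal, equal to $\operatorname{diag}(x)\otimes I_p$ on unprimed blocks and to its negative on primed blocks. For $x\in\{\pm1\}^v$,
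$$\{A_0,Q(x)\}=0,\qquad\|\{A_1,Q(x)\}\|_F^2=d\,u(x).$$

Fix a small rational constant $\delta$, and put $\epsilon=\delta^2$ and $A=A_0+\delta A_1$. For symmetric orthogonal $Q$ of trace zero, define $\Psi(Q)=\|[\Lambda,Q]-\epsilon A\|_F$. We claim that
$$
\min_Q\Psi(Q)=\tfrac12\epsilon\delta\sqrt d\,\big(\sqrt{u^*}+O(\delta)\big). \tag{5.2}
$$

For the upper bound, let $Q_0=Q(x)$ with $x$ optimal, and put $A_-=(A-Q_0AQ_0)/2$. Solve $[\Lambda,Y]=A_-$ blockwise, with zero diagonal blocks. Then $Y$ is symmetric, has norm $O(1)$ and anticommutes with $Q_0$. The matrix $Q=(Q_0+\epsilon Y)(I+\epsilon^2Y^2)^{-1/2}$ is admissible, and equals $Q_0+\epsilon Y+O(\epsilon^2)$ in operator norm. Hence $\Psi(Q)\le\frac\epsilon2\|\{A,Q_0\}\|_F+O(\epsilon^2\sqrt d)$, as required.

For the lower bound, let $Q$ be a minimizer. The orthogonal projection $M\mapsto(M+QMQ)/2$ annihilates $[\Lambda,Q]$, so $\Psi(Q)\ge\frac\epsilon2\|\{A,Q\}\|_F$. The upper bound gives $\|[\Lambda,Q]\|_F=O(\epsilon\sqrt d)$. Thus $Q$ is within $O(\epsilon\sqrt d)$ of its block diagonal part $\bar Q$. Since $A_0$ and $A_1$ occupy different blocks,
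$$
\max\big\{\|\{A_0,\bar Q\}\|_F,\ \delta\|\{A_1,\bar Q\}\|_F\big\}\le2\Psi(Q)/\epsilon+O(\delta^2\sqrt d). \tag{5.3}
$$
The right side is $O(\delta\sqrt d)$. The identity blocks of $A_0$ force all unprimed blocks of $\bar Q$, and the negatives of all primed blocks, to agree up to $O(\delta\sqrt d)$. The blocks $G_j$ and (5.1) then put $\bar Q$ within $O(\delta\sqrt d)$ of some $Q(x)$ with $x\in\mathbb R^v$.

We may take $x\in\{\pm1\}^v$, because $Q$ is orthogonal and $Q(\operatorname{sign}x)$ is a nearest orthogonal matrix to $Q(x)$. Hence $\|\{A_1,\bar Q\}\|_F\ge\sqrt d\,(\sqrt{u^*}-O(\delta))$, and (5.3) proves (5.2).

*Step 3: the regression instance.* Put $\eta=\delta^7$, $k=d/2$ and
$$
C_1=(I+\eta\Lambda)^{-1},\quad \Theta_1=I+\eta\Lambda,\quad C_2=I,\quad \Theta_2=I-\tfrac\eta2\Lambda-\tfrac{\eta^2}8\Lambda^2-\tfrac{\eta^2\epsilon}4[\Lambda,A].
$$
Let $P$ project onto $S^\perp$. Expanding (2.1) gives, uniformly in $S$,
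$$
\begin{aligned}
\operatorname{tr}R_1&=d/2+\eta\operatorname{tr}(P\Lambda)+\eta^2\operatorname{tr}(P\Lambda^2-P\Lambda P\Lambda)+O(\eta^3d),\\
\operatorname{tr}R_2&=d/2-\eta\operatorname{tr}(P\Lambda)-\tfrac12\eta^2\epsilon\operatorname{tr}(P[\Lambda,A])+O(\eta^3d).
\end{aligned}
$$
Their sum is $d+\frac{\eta^2}8\big(\Psi(2P-I)^2-\epsilon^2\|A\|_F^2\big)+O(\eta^3d)$. By (5.2),
$$
\frac{\mathrm{OPT}}d=1-\frac{\eta^2\epsilon^2\|A\|_F^2}{8d}+\frac{\eta^2\delta^6}{32}\big(u^*+O(\delta)\big).
$$
A $(1+\eta^3)$-approximation of $\mathrm{OPT}$ therefore determines $u^*$ to within $O(\delta)$. This is NP-hard for small $\delta$. ∎

### Three covariances

**Theorem 5.2.** *Let $T=3$ and $\epsilon>0$. It is NP-hard to approximate $\mathrm{OPT}$ within $2^{N^{1-\epsilon}}$, where $N$ is the input length. For every fixed $c$, approximation within $d^c$ is NP-hard even when all numerators and denominators in the input are polynomially bounded. Both statements also hold for the loss $\max_g\|R_g(S)\|$.*

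We encode a diagonal operator in a configuration of subspaces, a classical device in the four subspace problem [9]. Each covariance will impose two nested conditions, at two different scales.

*Proof.* We reduce from three-dimensional matching, which is NP-complete [6]. There are $n\ge\max\{s,2\}$ triples in $\{1,\dots,s\}^3$, and we may assume that every element occurs in each coordinate. Let column $i$ of $P_g\in\{0,1\}^{s\times n}$ indicate coordinate $g$ of triple $i$. A set $\mathcal I$ of $s$ triples is a perfect matching exactly when $P_1,P_2,P_3$ are all injective on $\mathbb R^{\mathcal I}$.

Put $d=3n$ and $k=3s$, and write $x=(x_1,x_2,x_3)$ with indices modulo 3. Let $D_1=D_2=I$, $D_3=\operatorname{diag}(1,\dots,n)$ and $\Delta_gx=x_{g+1}-D_gx_{g+2}$. For a large integer $h$, define the positive definite forms
$$
x^\top C_gx=\|x_g\|^2+h^2\|P_gx_g\|^2+h^2\|x_{g+2}\|^2+h^4\|P_gx_{g+2}\|^2+h^4\|\Delta_gx\|^2.
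$$
Choose $E_g\in\mathbb R^{n\times s}$ whose columns are coordinate vectors and which satisfies $P_gE_g=I$. Listing the row blocks in the order $g,g+1,g+2$, set
$$
\Theta_g=\begin{pmatrix}E_g&0\\0&h^{-1}D_gE_g\\0&h^{-1}E_g\end{pmatrix}.
$$

*Completeness.* If $\mathcal I$ is a perfect matching, take $S=(\mathbb R^{\mathcal I})^3$. Approximate $\Theta_g$ by replacing each column of $E_g$ with the coordinate vector in $\mathcal I$ that has the same image under $P_g$. Each of the $6s$ tasks then costs at most 2, so $\mathrm{OPT}\le12s$.

*Soundness.* Suppose $\dim S=3s$ and $\mathcal E(S)\le\rho^2$, with $\rho\ge1$. Call a quantity *small* if its norm is at most $(n\rho)^{O(1)}/h$. We take $h=(n\rho)^{c_1}$, where the absolute constant $c_1$ is large enough for the finitely many estimates below.

For each $g$, the risk bound gives $d\times s$ matrices $W,W'$ with columns in $S$ whose row blocks satisfy
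$$
\|W_g-E_g\|\le\rho,\qquad \|P_gW'_g\|\le\rho,
$$
and for which the following are small:
$$
P_gW_g-I,\quad W_{g+2},\quad \Delta_gW,\quad P_gW'_{g+2}-I,\quad \Delta_gW'.
$$
Here $[W,h^{-1}W']$ is the best approximation of $\Theta_g$ from $S$.

It follows that $W_{g+1}$ is small and that $\sigma_{\min}(W_g)\ge1/(2\sqrt n)$. Let $S_g=\operatorname{Im}(W_g)$, with orthonormal basis $O_g$ and projector $\Pi_g$. The three matrices $W$ together have $3s$ independent columns, so they span $S$. Hence the projector onto $S$ differs from $\operatorname{diag}(\Pi_1,\Pi_2,\Pi_3)$ by a small matrix. Since $\|W_g\|\le1+\rho$, we also have
$$
\|P_gy\|\ge\frac{\|y\|}{2(1+\rho)}\qquad\text{for }y\in S_g. \tag{5.4}
$$

The map $x\mapsto(P_gx_g,P_gx_{g+2})$ sends $[W,W']$ to
$$\begin{pmatrix}I&P_gW'_g\\0&I\end{pmatrix}$$
up to a small error. Hence $\sigma_{\min}([W,W'])\ge(n\rho)^{-O(1)}$. As $\Delta_g[W,W']$ is small, $\Delta_g$ is small on a $2s$-dimensional subspace of $S$. Consequently, the $(s+1)$-st singular value of $[O_{g+1},\,-D_gO_{g+2}]$ is small.

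Both blocks of this matrix therefore lie within small distance of one $s$-dimensional space. That space is within small distance of $S_{g+1}$, because $O_{g+1}$ is orthonormal. Thus
$$(I-\Pi_{g+1})D_g\Pi_{g+2}\quad\text{is small for }g=1,2,3.$$

The cases $g=1,2$ show that the three projectors agree up to small errors. The case $g=3$ then shows that $[D_3,\Pi_1]$ is small. The diagonal entries of $D_3$ are distinct integers, so the off-diagonal part of $\Pi_1$ is small.

Hence all three projectors are within small distance of one coordinate projector, onto $\mathbb R^{\mathcal I}$ with $|\mathcal I|=s$. By (5.4), each $P_g$ is injective on $\mathbb R^{\mathcal I}$. So $\mathcal I$ is a perfect matching.

We have shown that distinguishing $\mathrm{OPT}\le12s$ from $\mathrm{OPT}>\rho^2$ is NP-hard. With $\rho=2^{n^r}$ the input length is at most $n^{r+O(1)}$, and a large constant $r$ gives the first claim. With $\rho=n^r$ we get the second. Finally, $\max_g\|R_g(S)\|\le\mathcal E(S)\le6s\max_g\|R_g(S)\|$, which gives the last claim. ∎

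## 6. Conclusions

A shared linear representation of prescribed dimension can be fitted exactly under one input covariance, and within a polylogarithmic factor under two. Under three, even nearly exponential factors are NP-hard. The case of two covariances is tractable because a one-parameter family of inertia conditions describes the achievable residuals exactly.

For $T=2$ a gap remains between the constant of Theorem 5.1 and the factor of Theorem 4.4, whose exponent we have not optimized. We do not know whether a constant factor is achievable. The covariances in Theorem 5.2 are not diagonal, so that theorem also leaves open entrywise weights with three distinct columns. Another question is whether regularization yields better ratios, as it yields better running times in [2, 5].
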